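\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}_\pi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{When Does Time Matter? How Time Estimation Determines\\ the Cost of Time-Blind Flow Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flow matching model that is not told the time pays an extra loss, the time-blindness gap $\Delta$. Helbling et al.\ proved that $\Delta$ is an $O(1/(d-k))$ fraction of the coupling variance for Gaussian data in $\mathbb{R}^d$ with $k$ spikes, under independent coupling and away from a critical time. What determines the gap without these hypotheses? We show that it is the error $\cE$ of estimating time from one interpolant. For every distribution on $[-1,1]^d$ and every closed time interval inside $(0,1)$, we prove $c\,d\cE-1\le\Delta\le C(d\cE+\log 2d)$. The upper bound comes from an entropy identity that needs no smoothness of the data, and it extends the $O(1/(d-k))$ bound to arbitrary signal laws under a fourth-moment condition. We then find the exact order of the ratio for all centered Gaussians with spectrum bounded above and below. For $k\le d/2$ spikes and the whole path $[0,1]$, it is $(dk)^{-1/2}+k^{-3/2}$, which vanishes only if the number of spikes grows. On interior intervals the upper bounds also hold for log-concave data. For such data, away from the critical time, mini-batch couplings cost only a factor logarithmic in the batch size.
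\end{abstract}

\section{Introduction}

Flow matching \cite{lipman,albergo} builds a generative model by regressing a velocity field on straight paths from noise to data. The network normally receives both the position and the time. Sun et al.\ \cite{sun} found that the second input can often be removed with little harm.

Helbling et al.\ \cite{helbling} explain this by comparing two irreducible errors. The \emph{coupling variance} $\cC$ is paid by every model, and the \emph{time-blindness gap} $\Delta$ is paid in addition by a model without time. Their main theorem is
\begin{equation}\label{eq:old}
\Delta/\cC=O\bigl(1/(d-k)\bigr).
\end{equation}
It has three hypotheses. The data are Gaussian, with $k$ bounded spikes above an isotropic floor $\sigma^2$. Time lies in a closed subinterval of $(0,1)$ avoiding $t^*=1/(1+\sigma^2)$. Noise and data are paired independently. The proof plugs an estimate of time into the explicit Gaussian velocity, which is Lipschitz in time. For general data the velocity can jump between distant modes over a very short time, so this argument does not carry over.

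We relax each of the three hypotheses and prove matching lower bounds in the Gaussian case. Our contributions are:
\begin{enumerate}
\item \textbf{A characterization of the gap for general data.} Up to constants and an additive logarithm, the gap is the dimension times the error of estimating time (Theorem~\ref{thm:main}). As a consequence, \eqref{eq:old} holds for any signal law on a $k$-dimensional subspace under a fourth-moment condition (Corollary~\ref{cor:clock}).

\item \textbf{The sharp rate, including the critical time.} For Gaussian data we determine $\Delta/\cC$ up to constants (Theorem~\ref{thm:rate}). Under the hypotheses of \eqref{eq:old}, the optimal bound is $(d(d-k))^{-1/2}+(d-k)^{-3/2}$. On the whole path with $k\le d/2$, the ratio has order $(dk)^{-1/2}+k^{-3/2}$ (Corollary~\ref{cor:spiked}).

\item \textbf{A bound for dependent couplings.} For log-concave data and any pairing rule on batches of size $n$, including mini-batch optimal transport, the ratio is $O(\log(2n)/d)$ away from the critical time (Theorem~\ref{thm:batch}).
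\end{enumerate}

\section{Problem Setup}

\paragraph{The two irreducible errors.}
Let $\varepsilon\sim\cN(0,I_d)$, let $x$ have a finite second moment, and let $\pi$ be their joint law. Unless stated otherwise, $\pi$ is the independent coupling $\pi_0$. Independently, draw $t$ uniformly from $I=[a,b]\subseteq[0,1]$, where $a<b$. We call $I$ \emph{interior} if $0<a<b<1$. Set
\[
z=(1-t)\varepsilon+tx,\qquad u=x-\varepsilon,\qquad v=v(z,t)=\E[u\mid z,t],\qquad \bar v=\E[u\mid z].
\]
As in \cite{helbling}, the smallest time-conditioned loss is $\cC$ and the smallest time-blind loss is $\cC+\Delta$, where
\[
\cC=\E\|u-v\|^2,\qquad \Delta=\E\|v-\bar v\|^2=\min_f\E\|v-f(z)\|^2 .
\]

\paragraph{Estimating time.}
An estimator is a measurable map $\hat t:\mathbb{R}^d\to I$. With $\E_s$ denoting expectation given $t=s$, the average and worst-case errors of time estimation are
\[
\cE=\E\Var(t\mid z),\qquad \cR=\inf_{\hat t}\,\sup_{s\in I}\E_s(\hat t(z)-s)^2 .
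\]
They satisfy $\cE\le\cR\le1$.

\paragraph{Constants.}
The positive constants $c,C$, and those in $\asymp$, depend only on $I$ and on the parameters $L\ge1$ and $\delta>0$ when these appear. They never depend on $d$, $k$ or $n$.

\section{Time Estimation Controls the Gap for General Data}\label{sec:general}

\subsection{An Entropy Identity}

Let $p_s$ be the density of $z$ given $t=s$, and let $\bar p=|I|^{-1}\int_Ip_s\,ds$. Write
\[
D(s)=\KL(p_s\,\|\,\bar p),\qquad \gamma(s)=\frac{s}{1-s}.
\]

\begin{proposition}[Entropy identity]\label{prop:id}
For every data law with a finite second moment and every interior $I$,
\begin{equation}\label{eq:id}
\E\bigl[\gamma(t)\,\langle v-\bar v,\;v-z\rangle\bigr]=\frac{D(b)-D(a)}{b-a}.
\end{equation}
(Proof in Appendix~\ref{app:id}.)
\end{proposition}

If we replace $\gamma(t)$ by $\gamma(\hat t(z))$, the left side becomes the weighted gap $\E[\gamma(\hat t)\|v-\bar v\|^2]$. The right side is $O(\log 2d)$ whenever $\E\|x\|^2=O(d)$. The estimate of time thus enters only through the scalar function $\gamma$, and the velocity never has to be differentiated in time.

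\subsection{The Gap is the Dimension Times the Estimation Error}

\begin{theorem}[Characterization of the gap]\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $I$ is interior and $\E(\|x\|^2-Ld)_+\le L$, then
\[
\Delta\le C\bigl(1+d\cE+\log(1+d\cR)\bigr).
\]
In particular, $\Delta\le C(1+d\cR)$.
\item[(b)] If $I$ is interior and $\|x\|^2\le d$ almost surely, then
\[
c\,d\cE-1\;\le\;\Delta\;\le\;C(d\cE+\log 2d).
\]
\item[(c)] Fix any $I\subseteq[0,1]$, possibly the whole path. Along any sequence of data laws with $d\to\infty$ and $\|x\|^2/d$ uniformly integrable,
\[
\Delta/d\to0\quad\Longleftrightarrow\quad\cE\to0 .
\]
\end{enumerate}
(Proof in Appendix~\ref{app:main}.)
\end{theorem}

The hypotheses constrain only the size of $x$. Part (b) covers every distribution of images with pixels in $[-1,1]$, including the empirical distribution of a training set.

Lemma~\ref{lem:C} shows that $\cC\asymp d$ when $\E\|x\|^2=O(d)$ and the differential entropy per coordinate is bounded below, as it is under a Gaussian floor. For such data, part (c) says that \emph{the gap is negligible relative to the coupling variance if and only if time can be estimated consistently}.

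The same method removes Gaussianity from the residual clock of \cite{helbling}.

\begin{corollary}[One thin shell suffices]\label{cor:clock}
Let $P$ be an orthogonal projection of rank $m\ge1$, let $0\le\sigma^2\le L$, and suppose
\[
\E\|x\|^4\le Ld^2,\qquad \E\bigl(\|Px\|^2-m\sigma^2\bigr)^4\le Lm^2 .
\]
If $I$ is interior and $\dist(1/(1+\sigma^2),I)\ge\delta$, then $\Delta\le Cd/m$.

In particular, let $x=y+\sigma g$, where $y$ has any law on a subspace of dimension $k<d$ and $g\sim\cN(0,I_d)$ is independent of $y$. If $\E\|y\|^4\le Ld^2$ and $\sigma^2\in[1/L,L]$, then $\Delta/\cC\le C/(d-k)$ on such intervals.
(Proof in Appendix~\ref{app:clock}.)
\end{corollary}

A low-dimensional subspace is not required. Taking $P=I_d$ gives $\Delta=O(1)$ for \emph{every} law on $\{-1,1\}^d$, on any interior interval that avoids $1/2$.

\section{Anisotropy Sets the Sharp Rate}\label{sec:rate}

\subsection{A Second Clock Resolves the Critical Time}

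Let $\Sigma=\E xx^\top$, and define
\[
\bar S=\frac{\tr\Sigma}{d},\qquad t_c=\frac1{1+\bar S},\qquad K=1+\|\Sigma-\bar SI_d\|_F^2,\qquad \rho=\frac1{\sqrt{dK}}+\frac1{K^{3/2}} .
\]
The statistic $\|z\|^2/d$ has mean $r(t)=(1-t)^2+t^2\bar S$. This clock stops at $t_c$, and it reads the same at $t_c-h$ and $t_c+h$. The statistic $z^\top(\Sigma-\bar SI_d)z$ is a second clock. Its mean $(K-1)t^2$ is monotone, and its resolution near $t_c$ is of order $K^{-1/2}$. The first term of $\rho$ is the cost of the first clock stopping. The second is the cost of confusing its two branches.

\paragraph{Regular laws.}
We call $x$ \emph{$L$-regular} if $\Sigma\preceq LI_d$ and
\[
\|x^\top Bx-\tr(B\Sigma)\|_{L^4}\le L\|B\|_F\qquad\text{for all symmetric }B.
\]
Every centered log-concave law with $\Sigma\preceq LI_d$ is $C_0L$-regular for a universal $C_0$. Indeed, Letwin \cite[Theorem 1.2]{letwin} proves $\Var(X^\top BX)\le8\|B\|_F^2$ for isotropic log-concave $X$. Moreover, the $L^4$ norm of a quadratic polynomial in a log-concave vector is at most a universal multiple of its $L^2$ norm \cite{cw}. For Gaussians both facts are classical.

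\subsection{Matching Upper and Lower Bounds}

\begin{theorem}[Sharp cost of time-blindness]\label{thm:rate}
\leavevmode
\begin{enumerate}
\item[(a)] If $x$ is $L$-regular and $I$ is interior, then $\Delta\le Cd\rho$. If also $\dist(t_c,I)\ge\delta$, then $\Delta\le C$.
\item[(b)] Let $x\sim\cN(0,\Sigma)$ with all eigenvalues in $[1/L,L]$, and let $I\subseteq[0,1]$ be arbitrary. Then $c/d\le\Delta/\cC\le C\rho$, and
\[
\frac{\Delta}{\cC}\asymp
\begin{cases}
1/d&\text{if }\dist(t_c,I)\ge\delta,\\[2pt]
(dK)^{-1/2}+K^{-3/2}&\text{if }[t_c-\delta,t_c+\delta]\subseteq I.
\end{cases}
\]
The second case always applies to $I=[0,1]$, with $\delta=1/(1+L)$.
\end{enumerate}
(Proof in Appendix~\ref{app:rate}.)
\end{theorem}

By part (a) and Lemma~\ref{lem:C}, on interior intervals the upper bounds of (b) hold for every centered log-concave law with spectrum in $[1/L,L]$.

\begin{corollary}[The spiked model]\label{cor:spiked}
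Let $x\sim\cN(0,U\Lambda U^\top+\sigma^2I_d)$, where $U$ has $k$ orthonormal columns, $1\le k<d$, $\sigma^2\in[1/L,L]$ and $0\preceq\Lambda\preceq LI_k$.
\begin{enumerate}
\item[(a)] If $\dist(t^*,I)\ge\delta$, where $t^*=1/(1+\sigma^2)$, then
\[
\frac\Delta{\cC}\le C\left(\frac1{\sqrt{d(d-k)}}+\frac1{(d-k)^{3/2}}\right).
\]
This order is attained when, in addition, the spikes are equal and $[t_c-\delta,t_c+\delta]\subseteq I$.
\item[(b)] If $I=[0,1]$, $k\le d/2$ and $\Lambda\succeq I_k/L$, then
\[
\frac\Delta{\cC}\asymp\frac1{\sqrt{dk}}+\frac1{k^{3/2}}.
\]
\end{enumerate}
(Proof in Appendix~\ref{app:spiked}.)
\end{corollary}

Part (a) has the hypotheses of \eqref{eq:old}. Its bound is never of larger order, and is of strictly smaller order when $1\ll d-k\ll d$. It is attained, for example, by $\sigma^2=0.1$, $\Lambda=0.9I_k$, $k\ge0.9d$ and $I=[1/4,3/4]$.

Part (b) shows that low rank is a disadvantage on the whole path. With $k$ and $\sigma^2$ fixed, the gap remains a constant fraction of the coupling variance however large $d$ becomes.

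\section{Mini-Batch Couplings Keep the Gap Negligible}\label{sec:batch}

A mini-batch coupling \cite{pooladian,tong} draws $n$ noise vectors and $n$ data points independently, matches them by some rule, and returns a uniformly chosen matched pair. A union bound over the $n$ possible partners of a noise vector gives $\pi\le n\pi_0$ as measures. This elementary property is all we use.

\begin{theorem}[Cost under mini-batch couplings]\label{thm:batch}
Let $x$ be centered and log-concave, with covariance eigenvalues in $[1/L,L]$. Let $I$ be interior with $\dist(t_c,I)\ge\delta$. For every coupling $\pi\le n\pi_0$ with $1\le n\le e^d$,
\[
\Delta\le C\log(2n),\qquad \cC\ge cd,\qquad\text{and hence}\qquad \frac\Delta{\cC}\le\frac{C\log(2n)}d .
\]
(Proof in Appendix~\ref{app:batch}.)
\end{theorem}

\section{Related Work}

\paragraph{Time-blind flow matching.}
The closest work is \cite{helbling}. The loss decomposition, the residual clock, the reflection ambiguity at $t^*$, and the plug-in argument for Gaussian velocities all come from there. That paper also estimates time for anisotropic Gaussians, but it bounds the gap only in the spiked model. Sun et al.\ \cite{sun} had earlier given an approximate calculation yielding a constant gap for a single data point. Lee et al.\ \cite{lee} study a different question, namely when the time-blind field transports noise exactly to a singular target.

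\paragraph{Blind denoising and noise-level estimation.}
Kadkhodaie et al.\ \cite{kadkhodaie} analyze blind diffusion for data with a small covering number, through bounds on the derivative of the denoiser in the noise level. We use the same covariance formula for this derivative in Theorem~\ref{thm:batch}. Shen \cite{shen} finds minimax rates for estimating the noise level under covering and strong log-concavity assumptions, and analyzes a norm estimator under a thin-shell condition. That paper also records a two-point inequality like the one behind our Gaussian lower bounds. It observes that an uncertain noise level need not cause any denoising error. Theorem~\ref{thm:main} shows that for the flow matching velocity, uncertainty about time does force an error.

\paragraph{Entropy methods.}
Proposition~\ref{prop:id} combines Tweedie's formula \cite{efron} with the standard computation of relative entropy along a flow, as in the relative de Bruijn identity \cite{verdu}. Integration of a potential along interpolation paths also appears in \cite{lee}. Our contribution is to apply these tools to $\log(p_t/\bar p)$ and extract the gap from the result.

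\section{Discussion}

The cost of hiding time is, up to an additive logarithm, the dimension times the error in a one-parameter estimation problem. Any estimator of time, for any data geometry, therefore yields a bound on the gap. Some questions remain. Our quantitative upper bounds for non-Gaussian data require an interior interval, and we have not shown that the logarithms in Theorems~\ref{thm:main} and~\ref{thm:batch} are necessary. The lower bounds in Theorem~\ref{thm:rate} are for Gaussians; other laws may reveal time through higher-order statistics. Finally, all our results concern optimal population losses, and they do not address training or sample quality.

\appendix

\section{Proofs for Section~\ref{sec:general}: From Time Estimation to the Gap and Back}

Throughout the appendices, $W=\|x\|^2+\|\varepsilon\|^2$.

\subsection{The Entropy Identity}\label{app:id}

\begin{lemma}[Endpoint divergences]\label{lem:D}
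If $I$ is interior and $\E\|x\|^2\le Ld$, then $0\le D\le\frac12\log d+C$ on $I$, and
\[
D(b)-D(a)\le\tfrac12\log(1+d\cR)+C .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: Upper bound.}
For $s,s'\in I$, joint convexity of relative entropy gives
\[
\KL(p_s\|p_{s'})\le\E\KL\bigl(\cN(sx,(1-s)^2I_d)\,\big\|\,\cN(s'x,(1-s')^2I_d)\bigr)\le Cd(s-s')^2 .
\]
Choose an interval $J\subseteq I$ of length $|I|/\sqrt d$ containing $s$. Then $\bar p\ge d^{-1/2}|J|^{-1}\int_Jp_{s'}\,ds'$. By convexity,
\[
D(s)\le\tfrac12\log d+\sup_{s'\in J}\KL(p_s\|p_{s'})\le\tfrac12\log d+C.
\]

\textbf{Step 2: Lower bound at $a$.}
Put $R=\cR+1/d$, and choose $\hat t$ with $\E_s(\hat t-s)^2\le R$ for all $s\in I$. Let $g(z)=(1+(\hat t(z)-a)^2/R)^{-1}$. Jensen's inequality gives $\E_a\log g\ge-\log2$. Also,
\[
1+\frac{(s-a)^2}R\le2\Bigl(1+\frac{(\hat t-a)^2}R\Bigr)\Bigl(1+\frac{(\hat t-s)^2}R\Bigr),
\]
so $\E_sg\le4/(1+(s-a)^2/R)$. Averaging over $s$ gives $\int g\bar p\le7\sqrt R/|I|$. The variational inequality for relative entropy now yields
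\[
D(a)\ge\E_a\log g-\log\int g\bar p\ge-\tfrac12\log R-C.
\]
Subtract this from the bound on $D(b)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
\textbf{Step 1: Scores.}
Let $\phi_t(z\mid x)$ be the density of $\cN(tx,(1-t)^2I_d)$. With $\varepsilon=(z-tx)/(1-t)$,
\[
\nabla_z\log\phi_t=-\frac{\varepsilon}{1-t},\qquad
\partial_t\log\phi_t=\frac{d-\|\varepsilon\|^2+\langle x,\varepsilon\rangle}{1-t}.
\]
Since $\|x\|\le(\|z\|+\|\varepsilon\|)/a$, the first derivatives of $\phi_t$ are bounded uniformly over $x\in\mathbb{R}^d$, $t\in I$, and $z$ in a bounded set. Hence $p_t(z)$ and $\bar p(z)$ are positive and $C^1$, and we may differentiate under the integrals. Using $\varepsilon=z-tu$, we obtain
\begin{equation}\label{eq:tweedie}
\psi:=\nabla\log p_t(z)=-\frac{\E[\varepsilon\mid z,t]}{1-t}=\gamma(t)(v-z)-z,\qquad
\bar\psi:=\nabla\log\bar p(z)=\E[\psi\mid z].
\end{equation}
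Both are square integrable. Likewise $(\partial_t\log p_t)(z)=\E[\partial_t\log\phi_t\mid z,t]$ is square integrable with mean zero.

\textbf{Step 2: Integration along a path.}
Put $\ell(z,s)=\log(p_s(z)/\bar p(z))$ and $z_s=\varepsilon+su$. For each fixed $(\varepsilon,x)$,
\[
\ell(z_b,b)-\ell(z_a,a)=\int_a^b\bigl[(\partial_s\log p_s)(z_s)+\langle u,\nabla\ell(z_s,s)\rangle\bigr]\,ds .
\]
The terms on the left have finite expectations $D(b)$ and $D(a)$, by Lemma~\ref{lem:D}. Step 1 justifies Fubini's theorem on the right. Therefore
\[
\frac{D(b)-D(a)}{b-a}=\E\langle u,\psi-\bar\psi\rangle=\E\langle v,\psi-\bar\psi\rangle=\E\langle v-\bar v,\psi\rangle .
\]
Substitute \eqref{eq:tweedie} and use $\E\langle v-\bar v,z\rangle=0$.
\end{proof}

\subsection{Upper and Lower Bounds on the Gap}\label{app:main}

\begin{lemma}[An estimator bounds the gap]\label{lem:up}
If $I$ is interior and $\E\|x\|^2\le Ld$, then every estimator $\hat t$ satisfies
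\[
\Delta\le C\bigl(1+\log(1+d\cR)+\E[W(\hat t-t)^2]\bigr).
\]
\end{lemma}

\begin{proof}
Let $G$ be the right side of \eqref{eq:id}. Since $\gamma(\hat t)(\bar v-z)$ is a function of $z$,
\[
\E[\gamma(\hat t)\langle v-\bar v,v-z\rangle]=\E[\gamma(\hat t)\|v-\bar v\|^2]\ge a\Delta .
\]
Subtract \eqref{eq:id}, and use $|\gamma'|\le(1-b)^{-2}$ on $I$ together with Cauchy--Schwarz:
\[
a\Delta\le G+(1-b)^{-2}\sqrt\Delta\;\bigl(\E[(\hat t-t)^2\|v-z\|^2]\bigr)^{1/2}.
\]
We have $u-z=(1-t)x-(2-t)\varepsilon$, so $\|v-z\|^2\le\E[\|u-z\|^2\mid z,t]\le5\,\E[W\mid z,t]$. Since $\hat t-t$ is a function of $(z,t)$, Young's inequality gives
\[
\Delta\le\frac{2G}a+\frac{5}{a^2(1-b)^4}\,\E[W(\hat t-t)^2].
\]
Lemma~\ref{lem:D} bounds $G$.
\end{proof}

\begin{lemma}[The velocity reveals the time]\label{lem:down}
Let $I\subseteq[0,1]$ be arbitrary, let $\E\|x\|^2\le Ld$, and put $Q=(1+\|x\|^2/d)t^2-2t$. For $0<\eta\le1$,
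\[
\cE\le\Prob(|Q|<2\eta)+\frac{C(1+\Delta)}{\eta^2d}.
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: A linear equation for time.}
Let $Y=\|z\|^2-d$ and
\[
\xi=\langle z,\varepsilon\rangle-(1-t)d=(1-t)(\|\varepsilon\|^2-d)+t\langle x,\varepsilon\rangle .
\]
Then $\E\xi^2\le Cd$. Substituting $\varepsilon=z-tu$ gives $Y=t(\langle z,u\rangle-d)+\xi$. With $\bar\xi=\E[\xi\mid z,t]$, it follows that
\[
Y=t(\langle z,v\rangle-d)+\bar\xi .
\]

\textbf{Step 2: Two posterior draws.}
Let $t'$ be a conditionally independent copy of $t$ given $z$, with corresponding values $v'$ and $\bar\xi'$. Then
\[
(t'-t)Y=tt'\langle z,v-v'\rangle+t'\bar\xi-t\bar\xi' .
\]
Squaring and averaging given $z$,
\[
Y^2\Var(t\mid z)\le3\|z\|^2\,\E[\|v-\bar v\|^2\mid z]+3\,\E[\xi^2\mid z].
\]
On $\{|Y|\ge\eta d\}$ we have $\|z\|^2/Y^2\le(d+|Y|)/Y^2\le2/(\eta^2d)$. Hence
\[
\cE\le\Prob(|Y|<\eta d)+\frac{C(1+\Delta)}{\eta^2d}.
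\]
Finally, $Y-dQ=(1-t)^2(\|\varepsilon\|^2-d)+2t(1-t)\langle x,\varepsilon\rangle$ has second moment at most $Cd$. By Chebyshev's inequality, $\Prob(|Y|<\eta d)\le\Prob(|Q|<2\eta)+C/(\eta^2d)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part (a).}
The hypothesis gives $\E\|x\|^2\le2Ld$. The inequality $(y-q)_+\le y^2/(4q)$, valid for $q>0$, gives $\E(\|\varepsilon\|^2-2d)_+\le1/2$. For $\hat t=\E[t\mid z]$ we therefore have, on any interval,
\begin{equation}\label{eq:trunc}
\E[W(\hat t-t)^2]\le(L+2)d\cE+\E\bigl(W-(L+2)d\bigr)_+\le(L+2)d\cE+L+1 .
\end{equation}
Apply Lemma~\ref{lem:up}.

\textbf{Part (b).}
The upper bound follows from (a) and $\cR\le1$. For the lower bound, $\|x\|^2\le d$ implies $Q\le-2t(1-t)$. Apply Lemma~\ref{lem:down} with $\eta=\min_{s\in I}s(1-s)$, for which the probability term vanishes.

\textbf{Part (c), from the gap to the time.}
Uniform integrability gives $\E\|x\|^2\le Ld$ for some fixed $L$. With $w=2/(1+\|x\|^2/d)$,
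\[
|Q|=2t|t-w|/w\ge\min(t,|t-w|),
\]
because $\max(t,|t-w|)\ge w/2$. Conditioning on $x$ gives $\Prob(|Q|<2\eta)\le6\eta/|I|$. If $\Delta/d\to0$, Lemma~\ref{lem:down} yields $\limsup\cE\le6\eta/|I|$ for every $\eta\in(0,1]$.

\textbf{Part (c), from the time to the gap.}
Suppose $\cE\to0$, and fix an interior interval $J\subseteq I$. Use the subscript $J$ for the model with $t$ uniform on $J$. Then $\cE_J\le\cE|I|/|J|\to0$. Since $W/d$ is uniformly integrable, Lemma~\ref{lem:up} with the posterior mean gives $\Delta_J/d\to0$.

Let $\Pi$ be the projection onto the centered ball of radius $B\sqrt d$. Use the predictor $\Pi\bar v_J$, and split its error as $(v-\Pi v)+(\Pi v-\Pi\bar v_J)$. By Jensen's inequality and the contraction property of $\Pi$,
\[
\Delta\le2\,\E(\|u\|-B\sqrt d)_+^2+2\Delta_J+8B^2d\,(1-|J|/|I|).
\]
Divide by $d$. Let $d\to\infty$, then $|J|\to|I|$, and then $B\to\infty$. The last step uses the uniform integrability of $\|u\|^2/d$.
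\end{proof}

\subsection{The Coupling Variance and the Residual Clock}\label{app:clock}

Write $\mathsf h$ for differential entropy, and let $\mathsf N(x)=\exp(2(\mathsf h(x)-\mathsf h(\varepsilon))/d)$ be the entropy power.

\begin{lemma}[Coupling variance of order $d$]\label{lem:C}
If $\E\|x\|^2\le Ld$ and $\mathsf h(x)$ is finite, then for every coupling and every interval,
\[
\frac dL\,\mathsf N(x)\,e^{-2\KL(\pi\|\pi_0)/d}\le\cC\le4Ld .
\]
Moreover, $\mathsf N(x)\ge\sigma^2$ if $x=y+\sigma g$ with $g$ an independent standard Gaussian, and $\mathsf N(x)\ge c$ if $x$ is log-concave with covariance at least $I_d/L$.
\end{lemma}

\begin{proof}
The upper bound follows from $\cC\le\E\|u\|^2$. For the lower bound, assume $\KL(\pi\|\pi_0)<\infty$ and fix $t<1$. The map $(x,z)\mapsto(x-\E_t[x\mid z],z)$ preserves Lebesgue measure, so
\[
\mathsf h(x)+\mathsf h(\varepsilon)-\KL(\pi\|\pi_0)+d\log(1-t)=\mathsf h(x,z)\le\mathsf h(x-\E_t[x\mid z])+\mathsf h(z).
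\]
Any random vector $X$ satisfies $\mathsf h(X)\le\mathsf h(\varepsilon)+\frac d2\log(\E\|X\|^2/d)$. Apply this to both terms on the right, using $\E_t\|z\|^2\le Ld$ and $x-\E_t[x\mid z]=(1-t)(u-v)$. This gives the lower bound for $\E_t\|u-v\|^2$, which we average over $t$.

For the last claims, $\mathsf h(y+\sigma g)\ge\mathsf h(\sigma g)$. The slicing theorem \cite{kl}, in its functional form, bounds $\|p\|_\infty^{2/d}(\det\Cov(x))^{1/d}$ by a universal constant when $x$ has a log-concave density $p$. Combine this with $\mathsf h(x)\ge-\log\|p\|_\infty$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:clock}]
Let $q(t)=(1-t)^2+t^2\sigma^2$. At each fixed time,
\[
\|Pz\|^2-mq(t)=(1-t)^2(\|P\varepsilon\|^2-m)+2t(1-t)\langle\varepsilon,Px\rangle+t^2(\|Px\|^2-m\sigma^2).
\]
Each term has fourth moment at most $Cm^2$; for the middle one, use $\E\langle\varepsilon,Px\rangle^4=3\E\|Px\|^4$. As in \cite{helbling}, define $\hat t$ by projecting $\|Pz\|^2/m$ onto $q(I)$ and inverting $q$ on $I$. Since $|q'|\ge2\delta$ there, $\E_t(\hat t-t)^4\le C/m^2$. Thus $\cR\le C/m$, and Cauchy--Schwarz gives $\E[W(\hat t-t)^2]\le Cd/m$. Lemma~\ref{lem:up} yields $\Delta\le Cd/m$.

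For the second claim, let $P$ project onto the orthogonal complement of the subspace. Then $Px=\sigma Pg$, so the hypotheses hold with $m=d-k$ after enlarging $L$. Lemma~\ref{lem:C} gives $\cC\ge cd$.
\end{proof}

\section{Proofs for Section~\ref{sec:rate}: The Sharp Rate}\label{app:rate}

\subsection{The Curve Traced by the Two Clocks}

Let $S_1,\dots,S_d\in[0,L]$ be the eigenvalues of $\Sigma$, and put
\[
A=\Sigma-\bar SI_d,\qquad\kappa=\|A\|_F\le L\sqrt d,\qquad r_S(t)=(1-t)^2+t^2S,\qquad\Gamma(t)=(\sqrt d\,r(t),\ \kappa t^2).
\]
Thus $K=1+\kappa^2\le Cd$. We have $r_{S_i}(t)=r(t)+t^2(S_i-\bar S)$ and $r(s)-r(t)=(1+\bar S)(s-t)(s+t-2t_c)$. Therefore, for $s,t\in[0,1]$,
\begin{align}
\sum_i\bigl(r_{S_i}(s)-r_{S_i}(t)\bigr)^2=\|\Gamma(s)-\Gamma(t)\|^2
&=(s-t)^2\bigl[d(1+\bar S)^2(s+t-2t_c)^2+\kappa^2(s+t)^2\bigr]\notag\\
&\asymp(s-t)^2\bigl[d(s+t-2t_c)^2+\kappa^2\bigr].\label{eq:curve}
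\end{align}
The lower bound in the last line uses $t_c\ge1/(1+L)$ and $2t_c\kappa\le\kappa(s+t)+L\sqrt d\,|s+t-2t_c|$.

\subsection{Upper Bounds}

\begin{lemma}[Estimating time with two clocks]\label{lem:est}
If $x$ is $L$-regular and $I\subseteq[0,1]$, then $\cE\le C\rho$ and $\cR\le C/K$. If $\dist(t_c,I)\ge\delta$, then $\cR\le C/d$.
\end{lemma}

\begin{proof}
\textbf{Step 1: Concentration.}
Let $T=(\|z\|^2/\sqrt d,\ z^\top Az/\kappa)$, with second coordinate zero if $\kappa=0$. Since $\tr A=0$ and $\tr(A\Sigma)=\kappa^2$, we have $\E_tT=\Gamma(t)$. For symmetric $B$ with $\|B\|_F=1$, expand
\[
z^\top Bz=(1-t)^2\varepsilon^\top B\varepsilon+2t(1-t)\varepsilon^\top Bx+t^2x^\top Bx .
\]
The first and last terms have bounded centered fourth moments. The middle term has mean zero, and regularity applied to $B^2$ gives
\[
\E(\varepsilon^\top Bx)^4=3\,\E(x^\top B^2x)^2\le3\bigl(\tr(B^2\Sigma)+L\|B^2\|_F\bigr)^2\le12L^2 .
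\]
Hence $\E_t\|T-\Gamma(t)\|^4\le C$ for all $t$.

\textbf{Step 2: Projection onto the curve.}
Let $\hat t$ be the smallest minimizer of $\|T-\Gamma(s)\|$ over $s\in I$. Then $\|\Gamma(\hat t)-\Gamma(t)\|\le2\|T-\Gamma(t)\|$. Write $e=\hat t-t$ and $h=t-t_c$. By \eqref{eq:curve} and $|e|\le1$,
\begin{equation}\label{eq:Z}
|e|\bigl(\sqrt d\,|e+2h|+\sqrt K\bigr)\le Z:=C\bigl(1+\|T-\Gamma(t)\|\bigr),\qquad\E_tZ^4\le C .
\end{equation}
This gives $\cR\le C/K$. If $\dist(t_c,I)\ge\delta$, then $|e+2h|=|\hat t+t-2t_c|\ge2\delta$, so $\cR\le C/d$.

\textbf{Step 3: Averaging over time.}
If $|e|\le|h|$, then $|e+2h|\ge|h|$, and \eqref{eq:Z} gives $e^2\le Z^2/(K+dh^2)$. Otherwise $|h|<|e|\le Z/\sqrt K$, so $e^2\le\min\{Z^2/K,\ Z^4/(K^2h^2)\}$. Thus
\[
\E_te^2\le\frac C{K+dh^2}+C\min\Bigl\{\frac1K,\frac1{K^2h^2}\Bigr\}.
\]
The integrals of these two terms over $h\in\mathbb{R}$ are constant multiples of $(dK)^{-1/2}$ and $K^{-3/2}$.
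\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:rate}]
A regular law satisfies
\[
\E(\|x\|^2-2Ld)_+\le\frac{\Var(\|x\|^2)}{4Ld}\le L ,
\]
so Theorem~\ref{thm:main}(a) applies with $2L$ in place of $L$. With Lemma~\ref{lem:est}, it gives $\Delta\le C(1+d\rho+\log(1+Cd/K))$. This is at most $Cd\rho$, because $d\rho\ge\sqrt{d/K}\ge c$. When $\dist(t_c,I)\ge\delta$, it gives $\Delta\le C$. This proves (a).

For (b), $\cC\asymp d$ by Lemma~\ref{lem:C}. To include the endpoints $0$ and $1$, we use the plug-in argument of \cite{helbling}. In the eigenbasis of $\Sigma$, Gaussian conditioning gives $v_i(z,t)=\alpha_{S_i}(t)z_i$, where
\begin{equation}\label{eq:alpha}
\alpha_S(t)=\frac{(1+S)t-1}{r_S(t)},\qquad\alpha_S'(t)=\frac{S-((1+S)t-1)^2}{r_S(t)^2}.
\end{equation}
Since $r_S(t)\ge S/(1+S)$, the function $\alpha$ is smooth on $[1/L,L]\times[0,1]$. With $\hat t=\E[t\mid z]$, the bound $\|z\|^2\le W$ and \eqref{eq:trunc} give
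\[
\Delta\le\E\|v(z,t)-v(z,\hat t)\|^2\le C\,\E[\|z\|^2(\hat t-t)^2]\le C(1+d\cE).
\]
Lemma~\ref{lem:est} now gives both upper bounds on any interval.
\end{proof}

\subsection{Lower Bounds}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:rate}(b)]
Let $F(t)=\E_t\|v-\bar v\|^2$, so that $|I|\Delta=\int_IF$.

\textbf{Step 1: A two-point inequality.}
The variances $r_{S_i}$ are bounded above and below, so $\KL(p_t\|p_s)\le C\sum_i(r_{S_i}(s)-r_{S_i}(t))^2$. By \eqref{eq:curve} and Pinsker's inequality, there is $c_0>0$ such that
\begin{equation}\label{eq:close}
(s-t)^2\bigl[d(s+t-2t_c)^2+K\bigr]\le c_0
\end{equation}
implies $\int(p_t-p_s)_+\le1/12$.

Take such $s,t\in I$, and let $H(z)=\|v(z,s)-v(z,t)\|^2$. This is a nonnegative quadratic form in a centered Gaussian, so $\E_tH^2\le3(\E_tH)^2$. Cauchy--Schwarz gives $\int(p_t-p_s)_+H\le(\E_tH^2/12)^{1/2}\le\frac12\E_tH$. Consequently,
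\begin{equation}\label{eq:two}
F(s)+F(t)\ge\frac12\int\min(p_s,p_t)H\ge\frac14\E_tH\ge c\sum_i\bigl(\alpha_{S_i}(s)-\alpha_{S_i}(t)\bigr)^2 .
\end{equation}

\textbf{Step 2: Nearby times give $\Delta\ge c$.}
Let $I'$ be the left half of $I$. By \eqref{eq:alpha}, $\int_{I'}(\alpha_S')^2$ is positive and continuous in $S$, so it is bounded below on $[1/L,L]$. Take $\eta=\theta/\sqrt d$ with a small constant $\theta>0$. For $t\in I'$, the time $s=t+\eta$ lies in $I$ and satisfies \eqref{eq:close}. Taylor's theorem gives
\[
\int_{I'}\bigl(\alpha_S(t+\eta)-\alpha_S(t)\bigr)^2dt\ge\eta^2\Bigl(\int_{I'}(\alpha_S')^2-C\eta\Bigr)\ge c\eta^2 .
\]
Integrating \eqref{eq:two} over $I'$ yields $\Delta\ge c$ on every interval.

\textbf{Step 3: The velocity changes near $t_c$.}
Now assume $[t_c-\delta,t_c+\delta]\subseteq I$. We must show $\Delta\ge cd\rho$. We have $\alpha_{\bar S}'(t_c)=(1+\bar S)^2/\bar S\ge4$. By uniform continuity, there is a constant $\delta_0\in(0,\delta]$ such that $\alpha_S'(t)\ge1$ whenever $S\in[1/L,L]$, $|S-\bar S|\le\delta_0$ and $|t-t_c|\le\delta_0$.

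If $K\ge\delta_0^2d/2$, then $d\rho\le C$ and Step 2 suffices. Otherwise $K\le d$, and at least $d/2$ eigenvalues lie within $\delta_0$ of $\bar S$. Then \eqref{eq:two} gives
\begin{equation}\label{eq:local}
F(s)+F(t)\ge cd(s-t)^2
\end{equation}
for all $s,t\in[t_c-\delta_0,t_c+\delta_0]$ satisfying \eqref{eq:close}. Fix a constant $\theta\in(0,\delta_0/2]$ with $10\theta^2\le c_0$.

\textbf{Step 4: Reflected times.}
Take $s=t_c-h$ and $t=t_c+h$ with $0\le h\le\theta/\sqrt K$. The left side of \eqref{eq:close} is at most $4\theta^2$. Integrating \eqref{eq:local} over $h$ gives $\Delta\ge cdK^{-3/2}$. If $K\le\sqrt d$, this is the larger term of $d\rho$ and we are done.

\textbf{Step 5: Shifted times.}
If $K>\sqrt d$, take $t\in[t_c,t_c+\theta\sqrt{K/d}]$ and $s=t+\theta/\sqrt K$. Both times lie within $\delta_0$ of $t_c$, and $|s+t-2t_c|\le3\theta\sqrt{K/d}$. The left side of \eqref{eq:close} is therefore at most $10\theta^2$. Integrating \eqref{eq:local} over $t$ gives
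\[
\Delta\ge c\,\frac dK\sqrt{\frac Kd}=c\sqrt{\frac dK}.
\]
With Step 4, this proves $\Delta\ge cd\rho$. Dividing by $\cC\asymp d$ completes the proof.
\end{proof}

\subsection{The Spiked Model}\label{app:spiked}

\begin{proof}[Proof of Corollary~\ref{cor:spiked}]
The spectrum lies in $[1/L,2L]$, so Theorem~\ref{thm:rate}(b) applies.

\textbf{Part (a).}
If $\dist(t_c,I)\ge\delta/2$, the ratio is $O(1/d)$, which suffices. Otherwise $|\bar S-\sigma^2|\ge|t_c-t^*|\ge\delta/2$. The $d-k$ eigenvalues equal to $\sigma^2$ then give $K\ge(d-k)\delta^2/4$, and the claim follows from $\Delta/\cC\le C\rho$. If $\Lambda=\lambda I_k$, then $K=1+\lambda^2k(d-k)/d\le C(d-k)$, so the lower bound $c\rho$ matches.

\textbf{Part (b).}
Here $K-1=\tr\Lambda^2-(\tr\Lambda)^2/d$, which lies between $(1-k/d)\tr\Lambda^2$ and $\tr\Lambda^2$. Hence $K\asymp k$.
\end{proof}

\section{Proofs for Section~\ref{sec:batch}: Dependent Couplings}\label{app:batch}

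We use the following forms of the Brascamp--Lieb and Talagrand inequalities; see \cite{bl}. Suppose $\nu$ has density $e^{-V}$, where $V(x)-a^2\|x\|^2/2$ is convex with values in $(-\infty,\infty]$. Then for all smooth $f$ and all probability measures $\nu'$,
\begin{equation}\label{eq:slc}
\Var_\nu f\le a^{-2}\,\E_\nu\|\nabla f\|^2,\qquad\|\E_{\nu'}x-\E_\nu x\|^2\le2a^{-2}\KL(\nu'\|\nu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:batch}]
Since $\KL(\pi\|\pi_0)\le\log n\le d$, Lemma~\ref{lem:C} gives $\cC\ge cd$.

Under $\pi_0$, the posterior $\nu_{z,s}$ of $x$ at time $s\in I$ is the data law reweighted by $e^{\Phi_s(z,x)}$, where
\[
\Phi_s(z,x)=\frac{s\langle z,x\rangle}{(1-s)^2}-\frac{\gamma(s)^2\|x\|^2}2 .
\]
It satisfies \eqref{eq:slc}, because $\gamma(s)\ge a$. Let $M(z,s)$ be its mean, and let $v_0(z,s)=(M(z,s)-z)/(1-s)$ be the velocity for $\pi_0$. Below, $v$ and $\E$ refer to $\pi$.

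\textbf{Step 1: The coupling changes the velocity little.}
At a fixed time, $(\varepsilon,x)\mapsto(z,x)$ is a bijection. By the chain rule, the expected relative entropy of the $\pi$-posterior with respect to $\nu_{z,t}$ is at most $\KL(\pi\|\pi_0)$. Since $u=(x-z)/(1-t)$, the second inequality in \eqref{eq:slc} gives
\[
\E\|v(z,t)-v_0(z,t)\|^2\le C\log n .
\]

\textbf{Step 2: The field $v_0$ is Lipschitz in time.}
By \eqref{eq:slc}, $\Cov_{\nu_{z,s}}(x)\preceq a^{-2}I_d$. Hence $\nabla_zM=s(1-s)^{-2}\Cov_{\nu_{z,s}}(x)$ has bounded operator norm. At $z=0$ the weight $e^{\Phi_s}$ decreases with $\|x\|$, so $\|M(0,s)\|^2\le\E_{\nu_{0,s}}\|x\|^2\le\E\|x\|^2$. It follows that
\[
\E_{\nu_{z,s}}\|x\|^2\le\|M(z,s)\|^2+d/a^2\le C(d+\|z\|^2).
\]
Now $\partial_sM=\Cov_{\nu_{z,s}}(x,\partial_s\Phi_s)$ and $\|\nabla_x\partial_s\Phi_s\|\le C(\|z\|+\|x\|)$. Cauchy--Schwarz and \eqref{eq:slc} give
\[
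\|\partial_sM\|^2\le a^{-2}\Var_{\nu_{z,s}}(\partial_s\Phi_s)\le C(d+\|z\|^2).
\]
Thus $\|\partial_sv_0(z,s)\|^2\le C(d+\|z\|^2)$ for every $z$ and every $s\in I$.

\textbf{Step 3: The norm still identifies time.}
Put
\[
X=\|z\|^2-d\,r(t)=(1-t)^2(\|\varepsilon\|^2-d)+t^2(\|x\|^2-d\bar S)+2t(1-t)\langle x,\varepsilon\rangle .
\]
The first two terms have second moments at most $Cd$ under any coupling, since $x$ is regular. Given $x$, the law of $\varepsilon$ is at most $n$ times the standard Gaussian measure. Therefore
\[
\E\bigl[\exp\bigl(\langle x,\varepsilon\rangle^2/(4\|x\|^2)\bigr)\bigm|x\bigr]\le\sqrt2\,n .
\]
Jensen's inequality gives $\E\langle x,\varepsilon\rangle^2\le4Ld\log(2n)$, and so $\E X^2\le Cd\log(2n)$.

Define $\hat t$ by projecting $\|z\|^2/d$ onto $r(I)$ and inverting $r$ on $I$. Since $|r'|\ge2\delta$ there, $|\hat t-t|\le\min\{1,C|X|/d\}$. Together with $d+\|z\|^2\le Cd+|X|$, this gives
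\[
(d+\|z\|^2)(\hat t-t)^2\le CX^2/d .
\]

\textbf{Step 4: Combining the bounds.}
Use the time-blind predictor $v_0(z,\hat t(z))$. By Steps 1--3,
\[
\Delta\le2\,\E\|v-v_0(z,t)\|^2+2\,\E\|v_0(z,t)-v_0(z,\hat t)\|^2\le C\log n+\frac{C\,\E X^2}{d}\le C\log(2n).\qedhere
\]
\end{proof}

\end{document}
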